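# Optimal rates and asymptotic normality for the conditional extreme-value index with random covariates and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional extreme-value index $\gamma_1$ of a heavy-tailed, randomly right-censored response. A bound on the departure from a Pareto tail and a $d$-dimensional approximating class for $1/\gamma_1$ are taken as known. The censored kernel Hill estimator is extended to a series estimator whose threshold function is selected by a convex program. Under a von Mises condition on the response, no regularity is required of the censoring or covariate distributions. If an explicit modulus of continuity decays fast enough, the error is within a factor $O(\sqrt d)$ of a lower bound for all estimators, up to the approximation error, and an undersmoothed version is asymptotically normal. For Pareto-like observed tails and a regular design, this gives the optimal rate for Hölder index functions. For analytic index functions it gives the optimal exponent, which solves a plurisubharmonic obstacle problem. This exponent can exceed the one attainable from a whole sample drawn at the covariate value of interest.

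*Keywords:* Conditional extreme-value index, random censoring, threshold selection, minimax rate, plurisubharmonic envelope.

## 1. Introduction

Large insurance claims and long survival times are often observed incompletely, and both their tail and the amount of censoring may depend on a covariate $X\in\mathbb R^p$. One then observes $X$, $Z=\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$, and seeks the extreme-value index $\gamma_1(x)$ of $Y$ given $X=x$.

Without covariates, Beirlant *et al.* (2007) and Einmahl *et al.* (2008) divide Hill's estimator by the proportion of uncensored exceedances. Ndao, Diop and Dupuy (2016) localize this ratio with a kernel. Their Theorem 2.2 gives asymptotic normality at the rate $(nh^p\bar H(t_n|x))^{1/2}$, where $h$ is the bandwidth, $t_n$ the threshold and $\bar H$ the conditional survival function of $Z$. Stupfler (2016) treats all three domains of attraction, Goegebeur *et al.* (2019) correct the bias, and Dierckx *et al.* (2021) give a robust version. These results are pointwise. They need a censoring distribution that lies in a domain of attraction and is regular in the covariate. Bladt and Øhlenschlæger (2024) study tail integrals when the tail of $C$ does not depend on $X$, and Bladt and Henningsen (2026) allow heterogeneous censoring with a constant index. For complete data, see Wang and Tsai (2009) for parametric tail index regression and Yoshida (2022) for a spline method with covariate-dependent thresholds.

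To our knowledge, the best possible rate in the censored conditional problem has not been determined in this literature. We improve the theorem of Ndao *et al.* in three ways.

1. Under a von Mises condition on $Y$, their estimator remains asymptotically normal with no regularity of the censoring or of the design. The factor $\log t_n$ also disappears from the bandwidth condition (Corollary 2.2).
2. Given a bias bound and an approximating class of dimension $d$, a series estimator with a data-driven threshold is within a factor $O(\sqrt d)$ of a lower bound that holds even if the censoring and the design are known. Asymptotic normality costs a further factor that may diverge arbitrarily slowly. These statements need a negligible approximation error and decay conditions on the modulus defining the bound (Theorems 2.3 and 2.4).
3. For Pareto-like observed tails and a design density bounded above and below, we evaluate this modulus for Hölder and for analytic $1/\gamma_1$ (Theorems 3.1 and 3.2). In the analytic case the optimal exponent is not local. Section 4 gives an example with error at most $n^{-1/8+o(1)}$ at a point $x$, although $n$ observations all drawn at $X=x$ would allow only $n^{-1/20}$.

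Several ingredients are borrowed. The estimating equation is that of additive hazard regression (Lin and Ying, 1994). The modulus follows Sacks and Ylvisaker (1978) and Donoho and Liu (1991). The threshold rule is inspired by D-optimal design (Kiefer and Wolfowitz, 1960). Power laws for analytic extrapolation are classical; see Demanet and Townsend (2019). Our use of $L^2$ extension follows Demailly (1992).

Section 2 presents the estimator and the general results. Section 3 derives explicit rates and Section 4 illustrates them. Section 5 lists open questions. The proofs are in the appendix.

## 2. Construction of the estimator and asymptotic properties

### 2.1. The proposed estimator

Let $X$ have an arbitrary law $\mu$ on $\mathcal X\subset\mathbb R^p$. Let $Y\ge0$ and $C\in[0,\infty]$ be independent given $X$, with conditional survival functions $\bar F$ and $\bar G$, so that $\bar H=\bar F\bar G$. We observe independent copies $(X_i,\delta_i,Z_i)$ and write $\alpha=1/\gamma_1$. In this section everything, including the distribution, may depend on $n$, except two constants $0<a<\bar a$. Put

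$$\tau(t,x)=\mathbb E[\min\{1,\log(C/t)\}\mid C>t,\ X=x],$$

with $\tau=1$ if $\bar G(t|x)=0$. We use the following conditions.

**(C1)** $a\le\alpha\le\bar a$, and for all $x\in\mathcal X$ and $t,u\ge1$,
$$\left|\frac{\bar F(tu|x)}{\bar F(t|x)}-u^{-\alpha(x)}\right|\le B(t,x)\{\tau(t,x)+\log u\}u^{-a}.$$

**(C2)** For a bounded map $\phi:\mathcal X\to\mathbb R^d$, not identically zero, and a function $\Delta\ge0$, there is a vector $\theta$ with $|\theta|\le1$ and $|\alpha-\theta^\top\phi|\le\Delta$ on $\mathcal X$.

**(C3)** $B\le\bar a$, and each $B(\cdot,x)$ is continuous and decreases strictly to $0$.

Write $b(t,x)=B(t,x)+\Delta(x)$.

**Remark 1.** Suppose that $a\le\alpha\le\bar a$, that $B(\cdot,x)$ is nonincreasing, and that for $t\ge1$ the von Mises condition

$$\frac{\bar F(t|x)}{\bar F(1|x)}=\exp\Big(-\int_1^t\lambda(s|x)\frac{ds}s\Big),\qquad \lambda\ge a,\qquad|\lambda(t|x)-\alpha(x)|\le B(t,x)\tag{VM}$$

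holds. By the mean value theorem, (C1) then holds for *every* censoring distribution. Alternatively, if $\bar G(et|x)\ge c\bar G(t|x)$, then $\tau\ge c$. In that case (C1) follows from a uniform expansion $\bar F(t|x)=c(x)t^{-\alpha(x)}\exp(O(t^{-\beta(x)}))$, and $F$ need not be continuous. □

Take a threshold function $T:\mathcal X\to[1,\infty]$, a weight function $w:\mathcal X\to[0,1]$ and $\rho\ge0$. Write $\phi_i=\phi(X_i)$, $w_i=w(X_i)$ and

$$V_i=\log_+(Z_i/T(X_i)),\qquad D_i=\delta_i1_{\{Z_i>T(X_i)\}},\qquad \widehat M=\rho I+\sum_{i=1}^nw_iV_i\phi_i\phi_i^\top .$$

The estimator is $\widehat\gamma_1=1/\widehat\alpha$, where

$$\widehat\alpha(x)=\phi(x)^\top\widehat M^{-1}\sum_{i=1}^nw_iD_i\phi_i,\qquad \widehat\sigma^2(x)=\sum_{i=1}^nw_i^2D_i\{\phi(x)^\top\widehat M^{-1}\phi_i\}^2.\tag{2.1}$$

When the threshold is chosen from the data, we denote the sample size by $2n$ and use the second half for that choice. Assume (C3) and let $\kappa\ge1$. Let $\widehat N$ minimize, over positive definite matrices, the strictly convex function

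$$-\log\det N+\kappa^{-2}\operatorname{tr}N+\sum_{i=n+1}^{2n}\int_1^{Z_i\vee1}\{\phi_i^\top N\phi_i-\kappa^2b^2(t,X_i)\}_+\frac{dt}t .\tag{2.2}$$

With $\inf\emptyset=\infty$, set

$$T(y)=\inf\{t\ge1:\kappa^2b^2(t,y)<\phi(y)^\top\widehat N\phi(y)\},\qquad w\equiv1,\qquad\rho=\kappa^{-2}.\tag{2.3}$$

The rule compares the bias at $y$ with the accuracy that the whole fit achieves at $y$. It uses $B,\phi,\Delta$ and $\kappa$, but neither $\mu$ nor $G$. Large values of $\kappa$ undersmooth.

### 2.2. Asymptotic results

We begin with nonrandom $T,w,\rho$. Suppose that $M=\mathbb E\widehat M$ is invertible, fix $x$, and define

$$\ell(y)=\phi(y)^\top M^{-1}\phi(y),\qquad q(y)=\phi(x)^\top M^{-1}\phi(y),\qquad\sigma^2=n\mathbb E[w^2(X)q^2(X)D],$$
$$\bar\ell=\sup_y\ell(y),\qquad\bar b=\sup_{T(y)<\infty}b(T(y),y),\qquad\zeta^2=n\mathbb E[b^2(T(X),X)V].$$

**Proposition 2.1.** *Suppose that (C1) holds at $t=T(y)$ whenever $T(y)<\infty$, that (C2) holds, and that $\bar b\to0$ and $d\bar\ell\to0$.*

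*(i) Uniformly in $y$, $|\widehat\alpha(y)-\theta^\top\phi(y)|\le O_{\mathbb P}(\sqrt d+\zeta+\sqrt\rho)\sqrt{\ell(y)}$.*

*(ii) If also $\zeta\to0$ and $\{(\rho+d^2\bar\ell)\ell(x)+\Delta^2(x)\}/\sigma^2\to0$, then $\widehat\sigma(x)/\sigma\to1$ in probability and*
$$\frac{\widehat\gamma_1(x)-\gamma_1(x)}{\widehat\gamma_1^{\,2}(x)\,\widehat\sigma(x)}\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{2.4}$$

Let $K\ge0$ be bounded and supported in the unit ball, and put $K_i=K((x-X_i)/h)$. Let $T=t_n$ on $\{|y-x|\le h\}$ and $T=\infty$ elsewhere. The estimator of Ndao *et al.* is $\widehat\gamma^{(c,H)}=\sum K_iV_i/\sum K_iD_i$.

**Corollary 2.2.** *Suppose that (C1) holds at $t=t_n$ for $|y-x|\le h$, that $n\mathbb E[K_1^2D_1]\to\infty$, and that*
$$\sqrt{n\mathbb ED_1}\ \sup_{|y-x|\le h}\{B(t_n,y)+|\alpha(y)-\alpha(x)|\}\to0 .$$
*Then*
$$\frac{\sum K_iD_i}{(\sum K_i^2D_i)^{1/2}}\left(\frac{\widehat\gamma^{(c,H)}}{\gamma_1(x)}-1\right)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

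**Remark 2.** Ndao *et al.* state their Lipschitz and second-order conditions for $H$ only, but some condition on $F$ is needed. For instance, $1/\gamma_1(y)=1+|y-x|^{1/2}$ and a censoring index with $1/\gamma_2=3-1/\gamma_1$ are compatible with an $H$ that is free of $y$, yet they produce a bias of order $\sqrt h$. We therefore read their conditions as imposed on both $F$ and $G$.

Those conditions bound $\tau(t_n,y)$ away from zero and give $|\log\bar F(t|y)-\log\bar F(t|x)|=O(h\log t)$ for $|y-x|\le h$. Combined with the uniform second-order inequality (de Haan and Ferreira, 2006, Theorems 2.3.9 and B.2.18), this yields (C1) at $t_n$ with $B=O(A_n+h\log t_n)$. Here $A_n$ is the size of the second-order term of $F(\cdot|x)$ at $t_n$. So Corollary 2.2 contains their theorem. Under (VM) with Lipschitz $\alpha$, the term $h\log t_n$ becomes $h$, and $G$ and $\mu$ enter only through expected counts. □

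We turn to the data-driven estimator. On $[1,\infty)\times\mathcal X$ define $\nu(dt,dy)=\bar H(t|y)\,t^{-1}dt\,\mu(dy)$. For real $m\ge1$ put

$$\Phi_m(\vartheta)=|\vartheta|^2+m\int\{|\vartheta^\top\phi(y)|-b(t,y)\}_+^2\,d\nu,\qquad\omega_m(x)=\max\{\vartheta^\top\phi(x):\Phi_m(\vartheta)\le1\},$$

and $\bar\omega_m=\sup_x\omega_m(x)$.

**Theorem 2.3.** *Suppose that (C1)–(C3) hold and that*
$$\kappa^2d\,\bar\omega_n\log n\to0.\tag{2.5}$$
*The estimator (2.1)–(2.3) has the following properties.*

*(i) Uniformly in $y\in\mathcal X$, $|\widehat\alpha(y)-\alpha(y)|\le\Delta(y)+O_{\mathbb P}(\kappa\sqrt d)\,\omega_n(y)$.*

*(ii) If $\kappa^2/d\to\infty$ and $\{\Delta(x)+\omega_{n\kappa^2}(x)\}/\omega_n(x)\to0$, then (2.4) holds and $\widehat\sigma(x)=O_{\mathbb P}(\kappa\,\omega_n(x))$.*

To state the converse, call a distribution $P$ *interior* if it satisfies (VM) with $\lambda\ge2a$, $2a\le\alpha\le\bar a-a$ and $|\lambda-\alpha|\le B/2$. Call $\epsilon_n$ a *lower bound at $(P,x)$* if, for all large $n$, there is an alternative $P'$ with the following properties:

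- It has the same $\mu$ and $G$ as $P$, and it satisfies (VM), (C1) and (C2).
- Its modulus satisfies $\omega_n'\le2\omega_n$, so that the bound of Theorem 2.3(i) holds under both distributions.
- Every estimator $\widetilde\alpha$ based on $2n$ observations satisfies
$$\max_{Q\in\{P,P'\}}Q^{\otimes2n}\big(|\widetilde\alpha-\alpha_Q(x)|\ge\epsilon_n\big)\ge\tfrac14e^{-1/(2a)}.$$

Since $a\le\alpha\le\bar a$, rates for $\alpha$ and for $\gamma_1$ coincide.

**Theorem 2.4.** *Suppose that $P$ is interior, that (C3) holds, that $|\alpha-\theta^\top\phi|\le\Delta/2$ for some $|\theta|\le1/2$, and that $\bar\omega_n\log n\to0$. Then $\{\omega_n(x)-\Delta(x)\}_+/4$ is a lower bound at $(P,x)$, for every $x\in\mathcal X$.*

## 3. Rates of convergence for smooth index functions

In this section the distribution is fixed and satisfies (C1) and the following condition.

**(C4)** $\mathcal X=[-1,1]^p$, and $X$ has a density bounded away from $0$ and $\infty$. There are positive continuous functions $\beta,\gamma$ and a constant $0<A\le\bar a$ such that $B(t,y)=At^{-\beta(y)}$ and $\bar H(t|y)\asymp t^{-1/\gamma(y)}$, uniformly in $t\ge1$ and $y$.

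The bounded factor in $\bar H$ may oscillate in $t$ and be discontinuous in $y$. Define

$$r(y)=\Big(2+\frac1{\beta(y)\gamma(y)}\Big)^{-1}.$$

If the whole sample were drawn at $X=x$, the optimal error would be of order $n^{-r(x)}$. This follows from Theorems 2.3 and 2.4 with $\mathcal X=\{x\}$, and Lemma 6.5. Without censoring it is the rate of Hall and Welsh (1984).

Suppose first that $\alpha$ lies in the Hölder ball of order $s>0$ and radius $L$. Let $j_0$ be the largest integer smaller than $s$, and take
$$\phi(y)=L'\big((y-x)^j\big)_{|j|\le j_0},\qquad\Delta(y)=L'|y-x|^s.$$
Taylor's formula gives (C2) for a suitable $L'=L'(L,s,p)$.

**Theorem 3.1.** *In this setting, suppose that $r$ is Hölder continuous at $x$, of any positive order. Let $1/r_s=1/r(x)+p/s$.*

*(i) If $\kappa=1$, then $\widehat\gamma_1(x)-\gamma_1(x)=O_{\mathbb P}(n^{-r_s})$.*

*(ii) If $\kappa\to\infty$ and $\kappa=n^{o(1)}$, then (2.4) holds and $\widehat\sigma(x)=O_{\mathbb P}(\kappa n^{-r_s})$.*

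*(iii) If $P$ is interior and $\alpha$ has Hölder norm at most $L/2$, then $cn^{-r_s}$ is a lower bound at $(P,x)$ for some $c>0$, with alternatives in the Hölder ball of radius $L$.*

For comparison, let $k_n=nh^p\bar H(t_n|x)$. The usual bias condition $\sqrt{k_n}\,t_n^{-\beta(x)}=O(1)$ forces $\sqrt{k_n}=O((nh^p)^{r(x)})$. The additional condition $\sqrt{k_n}\,h\log t_n\to0$ of Ndao *et al.* forces $\sqrt{k_n}=o((n/\log^pn)^{r_1})$. Thus their rate is not optimal even in the Lipschitz case.

We now consider analytic index functions. Let $\Omega\subset\mathbb C^p$ be bounded, open, convex and invariant under conjugation, with $\mathcal X\subset\Omega$. Let $\mathcal H$ be the set of functions that are holomorphic and bounded by $L$ on $\Omega$, and real on $\mathcal X$. Define

$$R(x)=\inf\{-v(x):v\text{ plurisubharmonic on }\Omega,\ v\le0\text{ on }\Omega,\ v\le-r\text{ on }\mathcal X\}.\tag{3.1}$$

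Clearly $r(x)\le R(x)\le\max r<1/2$.

To construct $\phi$, partition $\mathcal X$ into cubes of a fixed side $\eta_0$. Choose $\eta_0$ so small that the closed polydiscs of radius $2\eta_0$ about their centres lie in $\Omega$. Let $\Pi f$ be the piecewise Taylor polynomial of $f$ at these centres, of degree $J=\lceil\log n\rceil$. By Cauchy's inequalities on complex lines, $|f-\Pi f|\le L4^{-J}\le1/n$ on $\mathcal X$, for all $f\in\mathcal H$ and large $n$.

The set $\Pi\mathcal H$ is a symmetric convex body in its span, whose dimension is $d=O(\log^pn)$. By John's (1948) ellipsoid theorem, the span has a basis $\phi$ such that

$$\Pi\mathcal H\subset\{\vartheta^\top\phi:|\vartheta|\le1\}\subset\sqrt d\,\Pi\mathcal H .\tag{3.2}$$

We use this $\phi$ and $\Delta\equiv1/n$.

**Theorem 3.2.** *Suppose that (C1) and (C4) hold and that $\alpha\in\mathcal H$. Let $0<\epsilon<\frac12\min r$.*

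*(i) If $\kappa=1$, then $\sup_{x\in\mathcal X}n^{R(x)-\epsilon}|\widehat\gamma_1(x)-\gamma_1(x)|\to0$ in probability.*

*(ii) If $\kappa=n^\epsilon$, then (2.4) holds at every $x\in\mathcal X$, and $\widehat\sigma(x)=O_{\mathbb P}(n^{-R(x)+2\epsilon})$.*

*(iii) If $P$ is interior and $2\alpha\in\mathcal H$, then $n^{-R(x)-\epsilon}$ is a lower bound at $(P,x)$ for every $x\in\mathcal X$, with alternatives in $\mathcal H$.*

## 4. Illustration

We now describe situations in which $R>r$. Let $\mathcal E_\varrho=\{\cos z:|\operatorname{Im}z|<\varrho\}$, the open ellipse with foci $\pm1$ and semi-major axis $\cosh\varrho$.

**Proposition 4.1.** *(i) Suppose that $r\ge r_*>0$ on a segment $x_0+[-1,1]u\subset\mathcal X$ and that $x_0+\mathcal E_\varrho u\subset\Omega$. If $x=x_0+s_0u\in\mathcal X$ with $s_0\ge1$, then*
$$R(x)\ge r_*\{1-\operatorname{arcosh}(s_0)/\varrho\}.$$
*In particular, $R\to\max r$ uniformly on $\mathcal X$ as $\Omega$ increases to $\mathbb C^p$.*

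*(ii) Let $p=1$, $\Omega=\mathcal E_\varrho$ and $r(x)=c_0+c_1x$ with $0\le c_1<c_0$. Then $R\equiv r$ if and only if $c_1/c_0\le\tanh(\varrho)/\varrho$. Moreover, $R(x)>r(x)$ whenever $c_0/\varrho+c_1x\coth\varrho<0$.*

The bound in (i) does not depend on how heavy the censoring is at $x$.

As an example, take $p=1$, $\Omega=\{|z|<9\}$ and $\gamma_1=\beta=1$. The statistician knows that $\alpha\in\mathcal H$, but not that it is constant. Let $C$ be conditionally Pareto, with $1/\gamma_2(y)=1+16\max(-y,0)$. Then $r=1/4$ on $[0,1]$ and $r(-1)=1/20$.

Apply (i) with $x_0=1/2$, $u=-1/2$, $s_0=3$ and $\varrho=\operatorname{arcosh}17=2\operatorname{arcosh}3$. This gives $R(-1)\ge1/8$. At the same point, the optimal exponent under a Lipschitz assumption is $1/21$, and that of a sample drawn entirely at $X=-1$ is $1/20$.

## 5. Conclusion and perspectives

Under the conditions of Section 2, the modulus $\omega_n$ determines the attainable accuracy up to a factor of order $\sqrt d$, and one threshold rule achieves this without knowledge of the censoring or the design. For analytic index functions the optimal exponent is (3.1), so lightly censored regions can improve the rate in heavily censored ones.

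Several questions remain. The bound $B$ and the smoothness class are inputs, and we do not treat adaptation to them. The lower bounds concern models in which the second-order term is only bounded; they need not hold when its exact form is known. In the analytic case we identify the exponent but not the subpolynomial factor. Extreme quantiles and finite-sample behaviour are not studied here.

## 6. Appendix A: proofs

Until Lemma 6.5, and in the proofs for Section 2, the constants in $\lesssim$ and $\asymp$ depend only on $a$ and $\bar a$. Elsewhere they may also depend on the fixed objects of Section 3.

### 6.1. Preliminary results

Let $\xi=D-\theta^\top\phi(X)V$, and let $\mathbb E_y$ denote expectation given $X=y$.

**Lemma 6.1.** *There is $b_0=b_0(a,\bar a)>0$ with the following property. If (C1) holds at $(T(y),y)$, (C2) holds, and $b=b(T(y),y)\le b_0$, then*
$$\mathbb E_yD\asymp\mathbb E_yV,\qquad\mathbb E_yV^2+\mathbb E_y|\xi|^3\lesssim\mathbb E_yV,\qquad|\mathbb E_y\xi|+|\mathbb E_y\xi^2-\mathbb E_yD|\lesssim b\,\mathbb E_yV .$$

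**Proof.** Put $t=T(y)$. All the variables vanish unless $Z>t$, so we may condition on $X=y$ and $Z>t$. Then $\log(Y/t)$ has survival function $S(v)=\bar F(te^v|y)/\bar F(t|y)$ and is independent of $W=\log(C/t)\in(0,\infty]$. Given $W=c$,

$$\mathbb ED=1-S(c),\qquad\mathbb EV^j=\int_0^cjv^{j-1}S(v)\,dv\quad(j\le3),\qquad\mathbb E[DV]=\mathbb EV-cS(c).$$

By (C1), $|S(v)-e^{-\alpha v}|\le B(\tau+v)e^{-av}$. Replacing $S$ by $e^{-\alpha v}$ therefore changes each moment by $O(B\{\tau+c\wedge1\})$. After averaging over $W$ the change is $O(B\tau)$, because $\mathbb E[W\wedge1]=\tau$.

When $S(v)=e^{-\alpha v}$, the formulas give
$$\mathbb ED=\alpha\mathbb EV\asymp\tau,\qquad2\mathbb E[DV]=\alpha\mathbb EV^2,\qquad\mathbb EV^j\lesssim\tau .$$
For small $b_0$, the first two assertions follow. The third follows by expanding $\xi$ and $\xi^2$ and using $|\theta^\top\phi(y)-\alpha(y)|\le b$. □

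Let $\mathcal A_N=\{(t,y):\kappa^2b^2(t,y)<\phi(y)^\top N\phi(y)\}$. Define the empirical version of $\nu$ by
$$\int g\,d\widehat\nu=\frac1n\sum_{i=n+1}^{2n}\int_1^{Z_i\vee1}g(t,X_i)\frac{dt}t.$$
For $\eta>0$ put $Q(\vartheta,N)=n\int_{\mathcal A_N}\{(\vartheta^\top\phi)^2\wedge\eta\}\,d\nu$, and define $\widehat Q$ in the same way from $\widehat\nu$.

**Lemma 6.2.** *Suppose that (C1) and (C3) hold and that $\eta d^2\log^2n\to0$. With probability tending to one, $Q\le2\widehat Q+\frac12$ and $\widehat Q\le2Q+\frac12$ for all $(\vartheta,N)$.*

**Proof.** By (C3) and dominated convergence, $Q$ and $\widehat Q$ are continuous, so it suffices to consider rational $(\vartheta,N)$. Let $P$ be the law of $(X,Z)$ and $P_n$ its empirical version from the second half of the sample. Then
$$Q=\int_0^\eta\int_1^\infty nP(S_{s,t})\frac{dt}t\,ds,\qquad S_{s,t}=\{(y,z):z>t,\ (\vartheta^\top\phi(y))^2>s,\ (t,y)\in\mathcal A_N\},$$
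and the same formula with $P_n$ gives $\widehat Q$.

Fix $(s,t)$. Each of the last two constraints describes the positivity set of a function from a vector space of dimension at most $d^2+1$. By Sauer's lemma, as $(\vartheta,N)$ varies, the sets $S_{s,t}$ pick out at most $\mathcal S=(2n+1)^{2d^2+2}$ subsets of any $2n$ points.

The Vapnik–Chervonenkis relative deviation inequalities (Boucheron *et al.*, 2005, Theorem 5.1) state the following. With probability at least $1-8e^{-z}$, every set in the class satisfies
$$nP-nP_n\le2\sqrt{nP\,(\log\mathcal S+z)},$$
and the same inequality with $P$ and $P_n$ exchanged. On that event,
$$W_{s,t}:=\sup_{\vartheta,N}\max(nP-2nP_n,\ nP_n-2nP,\ 0)(S_{s,t})\le4(\log\mathcal S+z).$$
Hence $\mathbb EW_{s,t}\lesssim d^2\log n$. Also $\mathbb EW_{s,t}\le2n\mathbb P(Z>t)\lesssim nt^{-a/2}$, by (C1) at threshold $1$. Splitting the integral at $t=n^{2/a}$ gives
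$$\mathbb E\int_0^\eta\int_1^\infty W_{s,t}\frac{dt}t\,ds\lesssim\eta d^2\log^2n\to0 .$$
Markov's inequality completes the proof. □

**Lemma 6.3.** *Suppose that (C1)–(C3) and (2.5) hold. Compute $M,\ell,\bar b,\zeta$ for the rule (2.3), conditionally on the second half of the sample. With probability tending to one,*
$$\ell(y)\le16\kappa^2\omega^2_{n\kappa^2}(y)\ \text{ for all }y,\qquad\bar b\le2\bar\omega_n,\qquad\zeta^2\le3d/\kappa^2 .$$

**Proof.** The function (2.2) is strictly convex and has compact sublevel sets in the positive definite cone, so $\widehat N$ exists and is unique. The function is differentiable, because for each $i$ the expression in braces vanishes for at most one $t$. Write $\mathcal A=\mathcal A_{\widehat N}$. The first-order condition and the definition of $M$ give

$$\widehat N^{-1}=\kappa^{-2}I+n\int_{\mathcal A}\phi\phi^\top d\widehat\nu,\qquad M=\kappa^{-2}I+n\int_{\mathcal A}\phi\phi^\top d\nu .$$

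Take $\eta=9\kappa^2\bar\omega_n^2$. By (2.5), Lemma 6.2 applies, and we work on its event. Let $\vartheta^\top\widehat N^{-1}\vartheta=1$, $g=\vartheta^\top\phi$ and $c=\min(1,\sqrt\eta/\|g\|_\infty)$. Then

$$\kappa^{-2}|c\vartheta|^2+n\int_{\mathcal A}(cg)^2d\nu\le2c^2+\tfrac12<4.$$

Outside $\mathcal A$, the Cauchy–Schwarz inequality gives $g^2\le\phi^\top\widehat N\phi\le\kappa^2b^2$. Consequently $\Phi_{n\kappa^2}(c\vartheta/(2\kappa))\le1$, and so
$$c|g(y)|\le2\kappa\,\omega_{n\kappa^2}(y)\le2\kappa\bar\omega_n<\sqrt\eta .$$
This forces $c=1$. Maximizing over $\vartheta$, we obtain

$$\phi(y)^\top\widehat N\phi(y)\le4\kappa^2\omega^2_{n\kappa^2}(y).\tag{6.1}$$

Since the truncation at $\eta$ is inactive, Lemma 6.2 also gives $\vartheta^\top M\vartheta\le\frac52$ and $1\le2\vartheta^\top M\vartheta+\frac12$. Thus $\frac14\widehat N^{-1}\preceq M\preceq3\widehat N^{-1}$. Together with (6.1), this proves the bound on $\ell$.

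Where $T(y)<\infty$, continuity gives $\kappa^2b^2(T(y),y)\le\phi(y)^\top\widehat N\phi(y)$. Hence $\bar b\le2\bar\omega_n$ and
$$\kappa^2\zeta^2\le n\int_{\mathcal A}\phi^\top\widehat N\phi\,d\nu\le\operatorname{tr}(\widehat NM)\le3d.\qquad\square$$

For a function $g$ on $\mathcal X$, put $\mathcal I(g)=\int\{|g(y)|-B(t,y)\}_+^2d\nu$. Then
$$\Phi_m(\vartheta)=|\vartheta|^2+m\,\mathcal I\big((|\vartheta^\top\phi|-\Delta)_+\big).$$

**Lemma 6.4.** *Suppose that $P$ is interior, that (C3) holds and that $\bar\omega_n\to0$. Let $g$ satisfy $\|g\|_\infty\log n\to0$ and $n\mathcal I(g)\le1$, and suppose that $\alpha+g/2$ satisfies (C2). Then $|g(x)|/4$ is a lower bound at $(P,x)$, with an alternative for which $\alpha'=\alpha+g/2$.*

**Proof.** Leave $\mu$, $G$ and the restriction of $F$ to $[0,1]$ unchanged, and set
$$\lambda'=\lambda+\tfrac12\operatorname{sgn}(g)(|g|-B)_+ .$$
Then $|\lambda'-\alpha'|\le B$. For large $n$ we also have $\lambda'\ge a$ and $a\le\alpha'\le\bar a$, so (VM) and (C1) hold.

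The log-likelihood ratio of one observation is
$$1_{\{Z>1\}}\Big\{\delta\log\frac{\lambda(Z|X)}{\lambda'(Z|X)}-\int_1^Z(\lambda-\lambda')(t|X)\frac{dt}t\Big\}.$$
The Kullback–Leibler divergence for $2n$ observations is therefore
$$\mathrm{KL}=2n\int\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)d\nu\le2n\int\frac{(\lambda-\lambda')^2}{\lambda'}d\nu\le\frac1{2a}.$$
For any test, the larger of the two error probabilities is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). As $|\alpha'(x)-\alpha(x)|=|g(x)|/2$, the bound for estimators follows.

It remains to compare the moduli. Let $\Phi_n(\vartheta)=1$, so that $|\vartheta^\top\phi|\le\bar\omega_n$. The region $t>n^{2/a}$ has $\nu$-measure at most $n^{-2}/a$, so it contributes $o(1)$ to $\Phi_n(\vartheta)$. On its complement, $d\nu'/d\nu=\exp(O(\|g\|_\infty\log n))\to1$ uniformly. Hence $\Phi_n'(\vartheta)>\frac12$ for all such $\vartheta$ when $n$ is large. By convexity, $\Phi'_n(s\vartheta)>1$ for $s\ge2$, which gives $\omega_n'\le2\omega_n$. □

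**Lemma 6.5.** *Under (C4), uniformly in $y\in\mathcal X$ and $0<v\le1$,*
$$\int_1^\infty(v-At^{-\beta(y)})_+^2\,\bar H(t|y)\frac{dt}t\asymp v^{1/r(y)}.$$
*Hence $\mathcal I(g)\asymp\int_{\mathcal X}|g(y)|^{1/r(y)}dy$ whenever $|g|\le1$.*

**Proof.** Let $t_v=\max\{1,(A/v)^{1/\beta}\}\asymp v^{-1/\beta}$. The first factor vanishes for $t<t_v$ and never exceeds $v^2$. It is at least $v^2/4$ for $t\ge2^{1/\beta}t_v$. So the integral has order $v^2t_v^{-1/\gamma}$. □

### 6.2. Proofs of main results

**Proof of Proposition 2.1.** Put $\psi=M^{-1/2}\phi$, so that $|\psi|^2=\ell$, and let
$$\Xi=M^{-1/2}\widehat MM^{-1/2}-I,\qquad U=\sum_{i=1}^nw_i\xi_i\psi(X_i)-\rho M^{-1/2}\theta .$$
When $\widehat M$ is invertible,

$$\widehat\alpha(y)-\theta^\top\phi(y)=\psi(y)^\top(I+\Xi)^{-1}U.\tag{6.2}$$

We have $n\mathbb E[wV\psi\psi^\top]\preceq I$, and hence $n\mathbb E[wV\ell]\le d$. Lemma 6.1 gives, in Frobenius norm,
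$$\mathbb E\|\Xi\|^2\le n\mathbb E[w^2V^2\ell^2]\lesssim d\bar\ell\to0,\qquad\mathbb E|U-\mathbb EU|^2\le n\mathbb E[w^2\xi^2\ell]\lesssim d .$$
For a unit vector $u$, Lemma 6.1 and the Cauchy–Schwarz inequality give
$$|n\mathbb E[w\xi\,u^\top\psi]|\lesssim n\mathbb E[wbV|u^\top\psi|]\le\zeta.$$
Also $|\rho M^{-1/2}\theta|\le\sqrt\rho$. Thus $|U|=O_{\mathbb P}(\sqrt d+\zeta+\sqrt\rho)$, and (6.2) proves (i).

For (ii), note that $q^2\le\ell(x)\bar\ell$ and $\sigma^2\asymp n\mathbb E[w^2q^2V]\le\ell(x)$. In particular $\sigma\to0$ and $\rho\to0$. By (6.2),
$$\widehat\alpha(x)-\alpha(x)=\sum_{i=1}^nw_iq(X_i)\xi_i+O_{\mathbb P}\Big(d\sqrt{\bar\ell\,\ell(x)}+\sqrt{\rho\,\ell(x)}+\Delta(x)\Big),$$
and the remainder is $o_{\mathbb P}(\sigma)$ by assumption. Lemma 6.1 gives
$$|n\mathbb E[wq\xi]|\lesssim\zeta\sigma=o(\sigma),\qquad n\mathbb E[w^2q^2\xi^2]=\sigma^2(1+O(\bar b)),$$
$$n\mathbb E|wq\xi|^3\lesssim\sqrt{\bar\ell\,\ell(x)}\,\sigma^2=o(\sigma^3).$$
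By Lyapunov's theorem, $(\widehat\alpha(x)-\alpha(x))/\sigma\xrightarrow{\mathcal D}\mathcal N(0,1)$.

Next, let $\|g\|_D^2=\sum w_i^2D_ig^2(X_i)$ and $\widehat q(y)=\phi(x)^\top\widehat M^{-1}\phi(y)$, so that $\widehat\sigma(x)=\|\widehat q\|_D$. The variable $\|q\|_D^2$ has mean $\sigma^2$ and variance at most $\bar\ell\,\ell(x)\sigma^2=o(\sigma^4)$. When $\|\Xi\|\le\frac12$, we have $|\widehat q-q|\le2\|\Xi\|\sqrt{\ell(x)\ell}$. Moreover $\mathbb E\|\sqrt\ell\|_D^2\lesssim d$. Hence
$$\|\widehat q-q\|_D=O_{\mathbb P}\big(d\sqrt{\bar\ell\,\ell(x)}\big)=o_{\mathbb P}(\sigma),$$
and $\widehat\sigma(x)/\sigma\to1$ in probability. Finally, (2.4) follows from $\widehat\gamma_1-\gamma_1=-(\widehat\alpha-\alpha)/(\alpha\widehat\alpha)$. □

**Proof of Corollary 2.2.** Apply Proposition 2.1 with $d=1$, $\phi\equiv\bar a$, $\theta=\alpha(x)/\bar a$, $\Delta=|\alpha-\alpha(x)|$, $\rho=0$ and $w_i=K_i/\|K\|_\infty$.

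Since $n\mathbb ED\to\infty$, the bias assumption gives $\bar b\to0$ and $\zeta^2\lesssim\bar b^2n\mathbb ED\to0$. The function $\ell$ is constant, with $1/\ell=n\mathbb E[wV]\gtrsim n\mathbb E[w^2D]\to\infty$. Also $\sigma^2/\ell^2=n\mathbb E[w^2D]\to\infty$ and $\Delta(x)=0$. So (2.4) holds. It is the stated limit, because $\widehat\gamma_1=\widehat\gamma^{(c,H)}$ and $\widehat\gamma_1\widehat\sigma=(\sum K_i^2D_i)^{1/2}/\sum K_iD_i$. □

**Proof of Theorem 2.3.** Condition on the second half of the sample. It suffices to prove the assertions along an arbitrary sequence of realizations in the event of Lemma 6.3. Along such a sequence, $T$ is nonrandom, $\bar b\to0$, $\zeta^2\le3d$, $\rho\le1$ and $d\bar\ell\le16d\kappa^2\bar\omega_n^2\to0$. Since $\omega_{n\kappa^2}\le\omega_n$, Proposition 2.1(i) gives (i).

In (ii) we have $\zeta\to0$, and we need a lower bound on $\sigma$. Let $\vartheta$ attain $\omega_n(x)$ and put $g=\vartheta^\top\phi$. Then
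$$\omega_n(x)=\phi(x)^\top M^{-1}M\vartheta=\rho\,\phi(x)^\top M^{-1}\vartheta+n\int_{\mathcal A}qg\,d\nu .$$
The first term is at most $\sqrt{\rho\,\ell(x)}\le4\omega_{n\kappa^2}(x)=o(\omega_n(x))$.

For the second term, Lemma 6.1 gives $n\int_{\mathcal A}q^2d\nu\asymp\sigma^2$. On $\mathcal A$ we have $|g|\le(|g|-b)_++b(T(y),y)$, so $(n\int_{\mathcal A}g^2d\nu)^{1/2}\le1+\zeta$. The Cauchy–Schwarz inequality now gives $\omega_n(x)\lesssim\sigma$ for large $n$.

It follows that $\rho\,\ell(x)+\Delta^2(x)=o(\sigma^2)$. By (2.5),
$$d^2\bar\ell\,\ell(x)\le256\,d^2\kappa^4\bar\omega_n^2\,\omega_n^2(x)=o(\sigma^2).$$
Proposition 2.1(ii) therefore applies, and $\sigma\lesssim\sqrt{\ell(x)}\le4\kappa\omega_n(x)$. □

**Proof of Theorem 2.4.** Let $\vartheta$ attain $\omega_n(x)$ and set $g=\operatorname{sgn}(\vartheta^\top\phi)(|\vartheta^\top\phi|-\Delta)_+$. Then $\|g\|_\infty\le\bar\omega_n$ and $n\mathcal I(g)\le1$. Moreover,
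$$|\alpha+g/2-(\theta+\vartheta/2)^\top\phi|\le\Delta,\qquad|\theta+\vartheta/2|\le1.$$
Apply Lemma 6.4. □

**Proof of Theorem 3.1.** Let $m\to\infty$ and $h=m^{-r_s/s}$. By the Hölder continuity of $r$, we have $mh^{p+s/r(y)}\asymp1$ for $|y-x|=O(h)$.

Take the constant polynomial $g\equiv ch^s$, with $c\le\min(1,L')$. The function $(g-\Delta)_+$ is supported in $\{|y-x|\le h\}$. Lemma 6.5 and $1/r\ge2$ give $m\mathcal I((g-\Delta)_+)\lesssim c^2$. Choosing $c$ small shows that $\omega_m(x)\gtrsim h^s$.

Conversely, let $g=\vartheta^\top\phi$ with $\Phi_m(\vartheta)\le1$. Let $\mathcal Q\subset\mathcal X$ be a cube of side $h$ with a vertex at $x$, and suppose that $\max_{\mathcal Q}|g|\ge\Lambda h^s$. Since $g$ has bounded degree, $|g|\ge\Lambda h^s/2$ on a subset of $\mathcal Q$ of volume $\gtrsim h^p$. For a large constant $\Lambda$, we have $|g|-\Delta\ge\Lambda h^s/4$ there. Lemma 6.5 then gives $\Phi_m(\vartheta)\gtrsim\Lambda^2$, a contradiction if $\Lambda$ is large enough.

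So $\max_{\mathcal Q}|g|\lesssim h^s$, and the coefficient of $(y-x)^j$ in $g$ is $O(h^{s-|j|})$. We conclude that
$$\omega_m(x)\asymp m^{-r_s},\qquad\bar\omega_m\lesssim m^{-r_s(s-j_0)/s}.$$
Since $d$ is fixed and $\Delta(x)=0$, Theorem 2.3 gives (i) and (ii).

For (iii), take $m=n$ and $g(y)=ch^s\chi((y-x)/h)$, where $\chi$ is smooth, compactly supported and $\chi(0)=1$. For small $c$, the Hölder norm of $g$ is at most $L$ and $n\mathcal I(g)\le1$. Apply Lemma 6.4. □

**Proof of Theorem 3.2.** We show that, for $n\le m\le n^2$,

$$\omega_m(x)=m^{-R(x)+o(1)},\tag{6.3}$$

with the upper bound uniform in $x$. Fix $0<\eta<\min r$ such that $\max r+3\eta<\frac12$. Then $1/n=o(m^{-\max r-3\eta})$. Below, $n$ is large and constants may depend on $\eta$.

*Upper bound.* Let $g=\vartheta^\top\phi$ with $\Phi_m(\vartheta)\le1$. Refine the partition of $\mathcal X$ into finitely many fixed cubes $\mathcal Q$ on which $r$ oscillates by at most $\eta$, and put $r_{\mathcal Q}=\inf_{\mathcal Q}r$.

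On $\mathcal Q$, the function $g$ is a polynomial of degree at most $J$. Markov's polynomial inequality gives $|\nabla g|\lesssim J^2\sup_{\mathcal Q}|g|$. Hence $|g|\ge\frac12\sup_{\mathcal Q}|g|$ on a subset of $\mathcal Q$ of volume $\gtrsim J^{-2p}$. If $\sup_{\mathcal Q}|g|>m^{\eta-r_{\mathcal Q}}$, then $|g|-\Delta\ge m^{\eta-r_{\mathcal Q}}/4$ on this subset, and Lemma 6.5 gives
$$\Phi_m(\vartheta)\gtrsim J^{-2p}m^{\eta/r_{\mathcal Q}}\to\infty.$$
This is impossible, so $|g|\le m^{2\eta-r}$ on $\mathcal X$.

By (3.2), $g=\sqrt d\,\Pi f$ for some $f\in\mathcal H$, and $|f|\le|g|+1/n\le Lm^{3\eta-r}$ on $\mathcal X$. Unless $f\equiv0$, the function
$$v=\frac{\log(|f|/L)}{\log m}-3\eta$$
is admissible in (3.1). Therefore $|f(x)|\le Lm^{3\eta-R(x)}$, and
$$|g(x)|\le\sqrt d\,(|f(x)|+1/n)\le m^{4\eta-R(x)}\qquad\text{for all }x\in\mathcal X .$$

*Lower bound.* Fix $x$ and an admissible $v$ with $v(x)>-R(x)-\eta$. We use the theorem of Ohsawa and Takegoshi (1987) for extension from a point; see also Demailly (1992, Section 3). It states that if $\Omega$ is bounded and pseudoconvex, $\varphi$ is plurisubharmonic and $\varphi(x)>-\infty$, then there is a holomorphic $f$ with
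$$f(x)=e^{\varphi(x)/2},\qquad\int_\Omega|f|^2e^{-\varphi}\le c_\Omega,$$
where $c_\Omega$ depends only on $\Omega$. Convex domains are pseudoconvex, and we take $\varphi=2v\log m$. For any ball $\mathbb B(z,s)\subset\Omega$, the sub-mean inequality for $|f|^2$ gives

$$|f(z)|\lesssim s^{-p}\,m^{\sup_{\mathbb B(z,s)}v}.\tag{6.4}$$

The function $v$ is upper semicontinuous, $r$ is continuous and $\mathcal X$ is compact. So there is $s_1>0$ such that, for every $y\in\mathcal X$, the ball $\mathbb B(y,s_1)$ lies in $\Omega$ and $v\le-r(y)+\eta$ on it.

Let $Sz=\iota x+(1-\iota)z$, with $\iota>0$ small and fixed. By convexity, $\mathbb B(Sz,\iota s_1)\subset\Omega$ for every $z\in\Omega$. For small $\iota$, we also have $\mathbb B(Sy,\iota s_1)\subset\mathbb B(y,s_1)$ for every $y\in\mathcal X$. Define
$$g(z)=\tfrac12m^{-2\eta}\big\{f(Sz)+\overline{f(S\bar z)}\big\}.$$
This function is holomorphic on $\Omega$ and real on $\mathcal X$. By (6.4),

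$$\sup_\Omega|g|\lesssim m^{-2\eta},\qquad|g|\lesssim m^{-r-\eta}\ \text{ on }\mathcal X,\qquad g(x)\ge m^{-R(x)-3\eta}.\tag{6.5}$$

Thus $2g\in\mathcal H$, and Lemma 6.5 gives $m\mathcal I(g)\lesssim m^{-2\eta}\to0$. By (3.2), $\Pi g=\vartheta^\top\phi$ with $|\vartheta|\le\frac12$. Also $(|\Pi g|-\Delta)_+\le|g|$. Hence $\Phi_m(\vartheta)\le1$ and
$$\omega_m(x)\ge g(x)-1/n\ge\tfrac12m^{-R(x)-3\eta}.$$
Since $\eta$ is arbitrarily small, (6.3) is proved.

*Conclusion.* We have $\bar\omega_n\le n^{-\min r+o(1)}$ and $d=O(\log^pn)$, so (2.5) holds for $\kappa=1$ and for $\kappa=n^\epsilon$. Assertion (i) follows from Theorem 2.3(i). For $\kappa=n^\epsilon$, (6.3) gives
$$\omega_{n\kappa^2}(x)/\omega_n(x)=n^{-2\epsilon R(x)+o(1)}\to0,\qquad\Delta(x)/\omega_n(x)\to0,$$
so (ii) follows from Theorem 2.3(ii). For (iii), apply Lemma 6.4 to the function $g$ in (6.5), with $m=n$ and $3\eta<\epsilon$, noting that $\alpha+g/2\in\mathcal H$. □

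**Proof of Proposition 4.1.** For $0\le c_1<c_0$, define on the strip $\{s+it:|t|<\varrho\}$
$$\Psi(s+it)=c_0\Big(1-\frac{|t|}\varrho\Big)+c_1\cos s\,\frac{\sinh(\varrho-|t|)}{\sinh\varrho}.$$
This function is continuous, even and $2\pi$-periodic. It is nonnegative, by the convexity of $\sinh$ on $[0,\varrho]$. It is harmonic off the real axis, and its distributional Laplacian is the measure

$$-2\,(c_0/\varrho+c_1\cos s\coth\varrho)\,ds\tag{6.6}$$

on that axis. Let $v\le0$ be subharmonic on $\mathcal E_\varrho$, with $v(y)\le-c_0-c_1y$ on $[-1,1]$. The maximum principle on $\mathcal E_\varrho\setminus[-1,1]$ gives

$$v\circ\cos\le-\Psi.\tag{6.7}$$

(i) We may assume $s_0<\cosh\varrho$, since otherwise the bound is trivial. Apply (6.7), with $c_0=r_*$ and $c_1=0$, to the restriction of an admissible function to $x_0+\mathcal E_\varrho u$. This gives the inequality.

For the limit, take a small ball about a maximizer of $r$ on which $r$ is close to its maximum. Inside this ball, use $R\ge r$. For $x$ outside it, use the radius of the ball that points towards $x$ as the segment. Then $s_0$ is bounded, while $\varrho$ can be taken arbitrarily large as $\Omega$ increases.

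(ii) If $c_1/c_0\le\tanh(\varrho)/\varrho$, then $-\Psi$ is subharmonic by (6.6). Through the map $\cos$, it defines a continuous function on $\mathcal E_\varrho$ that is subharmonic off $\pm1$, and hence everywhere. This function is admissible and equals $-r$ on $\mathcal X$, so $R=r$.

Now let $x=\cos s$ satisfy $c_0/\varrho+c_1x\coth\varrho<0$. Such a point exists exactly when $c_1/c_0>\tanh(\varrho)/\varrho$. The measure (6.6) is positive near $s$, so the mean of $\Psi$ over a small circle about $s$ equals $r(x)+c$ for some $c>0$. By the sub-mean inequality and (6.7), every admissible $v$ satisfies $v(x)\le-r(x)-c$. Thus $R(x)>r(x)$. □
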